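# A finiteness principle for piecewise smooth mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton-type methods for piecewise smooth equations are analysed in terms of a finite family of smooth selection mappings. We characterize the existence of such a family through the values and Jacobians of the mapping itself. A continuous mapping on an open subset of $\mathbb R^n$, differentiable on a dense set, has finitely many selections with $\alpha$-Hölder Jacobians if and only if the following holds for some $N$ and $K$: among any $N+1$ points of differentiability, two satisfy the Hölder and Taylor estimates with constant $K$. In that case $(n+1)(N-1)+1$ selections suffice. For $n\ge5$ this number is optimal up to an absolute factor, even for convex functions. The equivalence holds for every modulus of continuity, with the bound on the number of selections squared, and so gives a local characterization of all piecewise smooth mappings. We also show that a locally Lipschitz semialgebraic mapping is locally piecewise smooth exactly when its Bouligand subdifferential is finite at every point.

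**Keywords:** Piecewise smooth mappings, selection mappings, Hölder continuity, Whitney extension, LP-Newton method

## 1 Introduction

Complementarity systems, variational inequalities and equilibrium models are often written as a constrained equation

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

with $\Omega\subset\mathbb R^n$ polyhedral and $F$ nonsmooth. Since the work of Kojima and Shindo [14], a standard hypothesis has been that $F$ is *piecewise smooth*: it is continuous and agrees at each point with one of finitely many $C^1$ selection mappings. This class has its own inverse and implicit function theorems [8, 22], and it is the main setting of the LP-Newton method [7, 10].

Becher, Fernández and Ramos [2] analyse a trust-region LP-Newton method for (1) under Hölder metric subregularity. They assume a Taylor estimate of order $1+\alpha$ for each selection. Their method also collects linearizations while the trust region shrinks, and this collection stabilizes because there are finitely many selections.

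This raises two questions. Can the hypothesis be checked from $F$ alone, when no selections are given? And do we obtain a larger class if we only ask that, around each point, a bounded number of affine mappings describe $F$ and its Jacobian with Taylor accuracy?

The criteria we know go in one direction only. Selections have been constructed for metric projections and for solutions of parametric programs under constant rank conditions [18, 20]. Necessary conditions include semismoothness, finiteness of the Bouligand subdifferential [8], and the absence of isolated points of nondifferentiability when $n\ge2$ [21]. Griewank [13] obtains piecewise linear models from a given evaluation program. Traoré [25] shows that the graph of a piecewise smooth function need not admit a Whitney stratification, so stratifiability cannot serve as a test. We know of no earlier necessary and sufficient condition that does not presuppose the selections or a division of the domain into pieces.

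We give such a condition here. Call two points *matched* if the values and Jacobians of $F$ at them satisfy the estimates that a single smooth mapping would satisfy. If there are $N$ selections, then any $N+1$ points of differentiability contain a matched pair. Our main result is the converse.

- If any $N+1$ points of a dense set contain a matched pair, then a continuous $F$ is piecewise smooth, with the same modulus of continuity up to a constant. For Hölder moduli, $(n+1)(N-1)+1$ selections suffice (Theorem 4.2).
- Bounded families of affine models of $F$ and its Jacobian define the same class (Corollary 4.3).
- For $n\ge5$, at least $\lfloor N/2\rfloor\lfloor (n-1)/2\rfloor$ selections may be needed, even locally and for a convex function (Theorem 4.4).

The condition involves only $N+1$ points at a time, like the finiteness principles for Whitney's extension problem [9, 23]. For $N=1$ the result is the Whitney–Glaeser theorem. For $N\ge2$ the difficulty is that being matched is not transitive, so the pieces have to be constructed, consistently over all locations and scales. Pairs of iterates on a common piece are used by Zhang and Sra [27] to analyse bundle methods, and we adapt their term "matching pair".

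Section 2 contains the definitions and the easy implications. Section 3 proves a decomposition theorem for subsets of $\mathbb R^n$, which is the core of the argument. Section 4 derives the characterization and the lower bound. Section 5 treats semialgebraic mappings and the LP-Newton iteration, and shows that some weaker conditions fail. Section 6 contains final remarks.

## 2 Basic definitions and preliminary results

Vectors carry the $\ell_\infty$ norm and matrices the induced norm. Throughout, $U\subset\mathbb R^n$ is open and $F:U\to\mathbb R^m$ is continuous. The set of points where $F$ is differentiable is $D_F$. The Bouligand subdifferential $\partial_BF(x)$ consists of all limits of $F'(x^k)$ with $x^k\in D_F$ and $x^k\to x$.

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$. It is subadditive, and $\omega(at)\le a\,\omega(t)$ for $a\ge1$. The *Hölder moduli* are $\omega(t)=Kt^\alpha$ with $K>0$ and $\alpha\in(0,1]$.

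**Definition 2.1.** The mapping $F$ is *$(p,\omega)$-piecewise smooth* on $U$ if there are $C^1$ mappings $F^1,\dots,F^p:\mathbb R^n\to\mathbb R^m$, with Jacobians $G_j$, such that

$$F(x)\in\{F^1(x),\dots,F^p(x)\}\ \text{ on } U,\qquad \|G_j(x)-G_j(y)\|\le\omega(\|x-y\|)\ \text{ on }\mathbb R^n.$$

Every piecewise smooth mapping is locally of this form. Indeed, after multiplication by a cutoff function, the selections have bounded and uniformly continuous Jacobians. For a Hölder modulus, the selections satisfy the Taylor estimate in [2, Assumption 3].

Now let $D\subset U$, let $G:D\to\mathbb R^{m\times n}$ be arbitrary, and put

$$R(x,y):=F(y)-F(x)-G(x)(y-x).$$

**Definition 2.2.** Two points $x,y\in D$ at distance $t=\|x-y\|$ are *$\omega$-matched* if

$$\|G(x)-G(y)\|\le\omega(t),\qquad \max\{\|R(x,y)\|,\|R(y,x)\|\}\le t\,\omega(t). \tag{2}$$

We consider two properties of $(F,G)$ on $D$.

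- $\mathrm P(N,\omega)$: among any $N+1$ distinct points of $D$, two are $\omega$-matched.
- $\mathrm B(N,\omega)$: for each $x\in D$ there is a family of at most $N$ affine mappings such that, for every $y\in D$, some member $A$ satisfies

$$\|G(y)-A'\|\le\omega(\|y-x\|),\qquad \|F(y)-A(y)\|\le\|y-x\|\,\omega(\|y-x\|). \tag{3}$$

Property B requires no relation between the families at different points.

The first two assertions of the next lemma are standard [8, 22].

**Lemma 2.1.** *Let $F$ be a continuous selection of $C^1$ mappings $F^1,\dots,F^p$ on $U$.*

*(a) Every ball in $U$ contains a ball on which $F$ equals one $F^j$.*

*(b) For each $x\in D_F$ there is $j$ with $F^j(x)=F(x)$ and $G_j(x)=F'(x)$. Hence $\partial_BF(x)\subset\{G_1(x),\dots,G_p(x)\}$ for all $x\in U$.*

*(c) If $F$ is $(p,\omega)$-piecewise smooth, then $(F,F')$ satisfies $\mathrm P(p,\omega)$ and $\mathrm B(p,\omega)$ on $D_F$.*

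*Proof.* (a) The ball is covered by the finitely many relatively closed sets $\{F=F^j\}$, so one of them has an interior point in it.

(b) For each direction $v$, some $F^j$ agrees with $F$ along a sequence $x+t_kv$ with $t_k\downarrow0$. Then $F^j(x)=F(x)$ and $G_j(x)v=F'(x)v$. Thus $\mathbb R^n$ is the union of the kernels of $G_j(x)-F'(x)$ over those $j$ with $F^j(x)=F(x)$. One of these subspaces must be $\mathbb R^n$.

(c) Two points with the same index in (b) are matched, by Taylor's formula. For property B, take the linearizations of $F^1,\dots,F^p$ at $x$. □

**Lemma 2.2.** *Property $\mathrm B(N,\omega)$ implies $\mathrm P(2^{N-1},10\omega)$.*

*Proof.* Let $X_1\subset D$ have $2^{N-1}+1$ points. For $i=1,\dots,N$, let $\delta_i$ be the diameter of $X_i$, and choose a coordinate whose range on $X_i$ has length $\delta_i$. Divide this range into two closed halves. Let $X_{i+1}$ be the part of $X_i$ in a half that contains at least $|X_i|/2$ points, and let $y^i\in X_i$ lie at the opposite end of the range. We have $|X_i|\ge2^{N-i}+1$ for $i\le N$, so each $\delta_i$ is positive. Finally, pick $x=y^{N+1}\in X_{N+1}$.

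For some $i<j$, the points $y^i$ and $y^j$ satisfy (3) with the same member $A$ of the family at $x$. Put $t=\|y^i-y^j\|$. Then $t\ge\delta_i/2$, and both points lie within $\delta_i\le2t$ of $x$. Hence $\|G(y^i)-G(y^j)\|\le2\omega(2t)\le4\omega(t)$. Moreover,

$$R(y^i,y^j)=(F-A)(y^j)-(F-A)(y^i)-(G(y^i)-A')(y^j-y^i)$$

has norm at most $5t\,\omega(2t)\le10t\,\omega(t)$. The same bound holds for $R(y^j,y^i)$. □

We use the following extension theorem of Whitney and Glaeser [12]; see also [1].

**Proposition 2.3.** *Suppose that all pairs of points of a set $S\subset D$ are $\omega$-matched. Then there is a $C^1$ mapping $H:\mathbb R^n\to\mathbb R^m$ with $H=F$ and $H'=G$ on $S$, such that $\|H'(x)-H'(y)\|\le c_n\,\omega(\|x-y\|)$ on $\mathbb R^n$. The constant $c_n$ depends only on $n$.*

It remains to divide $D$ into finitely many such sets.

## 3 A decomposition theorem

In this section $E\subset\mathbb R^n$, $\rho$ is a pseudometric on $E$, $\omega$ is a modulus, and $d(x,y):=\omega(\|x-y\|)$. Note that $d$ is a metric on $\mathbb R^n$.

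**Assumption 1.** *Among any $N+1$ distinct points of $E$ there are two, $x\ne y$, with $\rho(x,y)\le d(x,y)$.*

Set

$$p:=(n+1)(N-1)+1,\qquad \Lambda:=48\cdot5^Np(p+1),\qquad C:=2^{N+1}\Lambda^p. \tag{4}$$

We will divide $E$ into $p$ sets on each of which $\rho\le Cd$.

If $\rho(x,y)=|\phi(x)-\phi(y)|$ for a real function $\phi$, the relation $\phi(y)-\phi(x)>d(x,y)$ is a strict partial order, and Mirsky's theorem [17] gives a decomposition. In general there is no such order. Our proof combines two familiar devices, shifted grids [4] and greedy colouring [5].

Until the proof of Theorem 3.5, let Assumption 1 hold with $N\ge2$, and let $E$ be a finite subset of $(0,1/p)^n$. The numbers $c=1,\dots,p$ are called *colours*.

For $s>0$, let $h(s)$ be the largest number $h=(p+1)^{-j}$, $j=0,1,\dots$, with $\omega(h)\le s$. The hyperplanes

$$\{x\mid x_i=a\},\qquad i=1,\dots,n,\quad a\in c/p+h(s)\mathbb Z,$$

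divide $\mathbb R^n$ into half-open cubes, the *$c$-cells of size $s$*. These have $d$-diameter at most $s$. For fixed $c$, the partitions are refined as $s$ decreases.

Such a hyperplane *separates* $x$ and $y$ if $x_i<a\le y_i$ or $y_i<a\le x_i$. It is a *$c$-wall of size $s$* if it separates two points of $E$. There are no walls of size $s$ when $h(s)=1$.

**Lemma 3.1.** *Two parallel walls of different colours, both of size at least $s$, are at $d$-distance greater than $s/(p(p+1))$.*

*Proof.* Both belong to grids of mesh $h=h(s)=(p+1)^{-j}<1$. For colours $c\ne c'$, the integer $(c-c')(p+1)^j$ is not divisible by $p$. So the ordinary distance $t$ between the walls is at least $h/p$. By maximality of $h$,

$$s<\omega((p+1)h)\le p(p+1)\,\omega(t).\qquad\square$$

Fix $\lambda_0\ge\max\{\operatorname{diam}_\rho E,\ \Lambda^p\omega(1)\}$. The numbers $\lambda=2^{-k}\lambda_0$, $k\ge0$, are called *levels*. A *$c$-cell at level $\lambda$* is a $c$-cell of size $\lambda/\Lambda^c$. Cells at different levels are treated as different objects, even when they coincide as sets. At level $\lambda_0$, one $c$-cell contains all of $E$.

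**Algorithm 1** (Construction of the pieces).

Set $E_0:=E$. For $c=1,\dots,p$, and as long as $E_{c-1}\neq\emptyset$, perform the following steps.

1. Choose any point of $E_{c-1}$ as the *representative* of the $c$-cell at level $\lambda_0$ that contains $E$.
2. Proceed down the levels. Suppose that a cell $Q$ at level $\lambda$ has representative $a$, and let $Q'\subset Q$ be a cell at level $\lambda/2$. If some $a'\in Q'\cap E_{c-1}$ satisfies $\rho(a',a)\le\lambda$, choose one such point as the representative of $Q'$. No other cells have representatives.
3. Let $\widehat S_c$ be the set of points of $E_{c-1}$ whose cells have representatives at all levels.
4. Set $S_c:=\{x\in\widehat S_c\mid \rho(x,y)\le Cd(x,y)\text{ for all }y\in\widehat S_c\}$ and $E_c:=E_{c-1}\setminus S_c$.

By construction, $\rho\le Cd$ on each $S_c$. At a sufficiently low level, a point of $\widehat S_c$ is the only point of $E$ in its cell, so it is the representative. Summing a geometric series, its $\rho$-distance to the representative of its cell at level $\lambda$ is at most $2\lambda$. Therefore

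$$x,y\in\widehat S_c\text{ lie in the same $c$-cell at level }\lambda\quad\Longrightarrow\quad\rho(x,y)\le4\lambda. \tag{5}$$

We must show that no point survives all $p$ rounds. Starting from a survivor, we will go backwards through the rounds and build the following object.

**Definition 3.1.** A *tree* is a list $T=(z^1,\dots,z^k)$ of points of $E$ in which each $z^i$, $i\ge2$, has a parent $\hat z^i\in\{z^1,\dots,z^{i-1}\}$ and a colour $c_i$. We require that $r_i:=\rho(z^i,\hat z^i)$ satisfy

$$0<r_i\le4\rho(z^i,z^l)\quad\text{for all }l<i,\qquad d(z^i,\hat z^i)\le r_i/\Lambda^{c_i}. \tag{6}$$

The pair $\{z^i,\hat z^i\}$ is *edge $i$*.

**Lemma 3.2.** *A tree has at most $N$ points. Each edge $i$ on the path between two of its points $u,v$ satisfies $r_i\le5^N\rho(u,v)$.*

*Proof.* An initial segment of a tree is a tree, so it suffices to consider $k\le N+1$. Given $u\ne v$, replace the later of the two in the list by its parent. By (6), the edge used has $\rho$-length at most $4\rho(u,v)$, and the new pair is at $\rho$-distance at most $5\rho(u,v)$. Repeat until the two points coincide. This takes at most $N$ steps and traverses the path from $u$ to $v$, which proves the bound on $r_i$.

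By (6), we have $\rho(u,v)>0$ and

$$d(u,v)\le N5^N\rho(u,v)/\Lambda<\rho(u,v).$$

This holds for all pairs of the tree, so Assumption 1 excludes $k=N+1$. □

**Lemma 3.3.** *Let $T$ be a nonempty tree contained in $E_c$. Then at least one of the following holds.*

*(a) The tree can be extended by a point of $E_{c-1}$, with colour $c$.*

*(b) There are distinct $u,v\in T$ and a $c$-wall $H$ of size at least $\rho(u,v)/(12\Lambda^c)$ such that $H$ separates $u$ and $v$, or $d(u,H)\le2\rho(u,v)/C$.*

*Proof.* We descend through the levels, keeping a $c$-cell $Q$ at level $\lambda$, its representative $a$, and a point $u\in T\cap Q$ with $\rho(u,a)\le\lambda$. These exist at level $\lambda_0$.

Let $Q'$ be the cell of $u$ at level $\lambda/2$. Since $u$ is admissible in Step 2, $Q'$ has a representative $a'$, and

$$\rho(a',u)\le2\lambda,\qquad d(a',u)\le\lambda/(2\Lambda^c).$$

There are three cases.

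- Suppose that $\rho(a',v)>\lambda/2$ for all $v\in T$. Then $a'$, with parent $u$ and colour $c$, satisfies (6). So (a) holds.
- Suppose that $\rho(a',v)\le\lambda/2$ for some $v\in T\setminus Q'$. Then $\rho(u,v)\le5\lambda/2$, and a $c$-wall of size $\lambda/(2\Lambda^c)$ separates $u$ and $v$. So (b) holds.
- Otherwise $\rho(a',v)\le\lambda/2$ for some $v\in T\cap Q'$, and we continue with $(Q',a',v)$.

Suppose that the descent never stops. The cells then eventually contain a single point $u$ of $E$, and $u\in T\cap\widehat S_c$. Since $u\in E_c$, it does not belong to $S_c$. Hence there is $y\in\widehat S_c$ with

$$r:=\rho(u,y)>Cd(u,y).$$

If $\rho(y,v)\ge r/2$ for all $v\in T$, then $y$, with parent $u$ and colour $c$, satisfies (6), because $C\ge\Lambda^c$. So (a) holds.

Otherwise some $v\in T$ satisfies $r/2<\rho(u,v)<3r/2$. Choose the level $\lambda\in[r/8,r/4)$. By (5), $u$ and $y$ are separated by a $c$-wall $H$ of size $\lambda/\Lambda^c\ge\rho(u,v)/(12\Lambda^c)$. Moreover,

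$$d(u,H)\le d(u,y)<r/C<2\rho(u,v)/C.$$

So (b) holds. □

The next lemma assigns the wall in (b) to a single edge.

**Lemma 3.4.** *In case (b) of Lemma 3.3, there is an edge $i$ of $T$ such that*

$$H\text{ has size at least }\frac{r_i}{12\cdot5^N\Lambda^c},\qquad d(z^i,H)\le\frac{2r_i}{\Lambda^{c_i}}. \tag{7}$$

*Proof.* By Lemma 3.2, the first condition holds for every edge on the path from $u$ to $v$. If $H$ separates $u$ and $v$, it separates the endpoints of one of these edges, and the second condition follows from (6).

Now suppose that $d(u,H)\le2\rho(u,v)/C$. Let $u=w^0,\dots,w^l=v$ be the path, let $i(j)$ be the edge $\{w^{j-1},w^j\}$, and put

$$\delta_j:=d(w^j,H),\qquad b_j:=r_{i(j)}/\Lambda^{c_{i(j)}}.$$

By (6), $\delta_j\le\delta_{j-1}+b_j$. If $\delta_{j-1}\le b_j$ for some $j$, both endpoints of edge $i(j)$ lie within $2b_j$ of $H$, and (7) holds.

Otherwise $b_j<\delta_{j-1}\le2^{j-1}\delta_0$ for all $j$. This gives

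$$\rho(u,v)\le\sum_{j=1}^l r_{i(j)}\le\Lambda^p\sum_{j=1}^lb_j<2^N\Lambda^p\delta_0\le\frac{2^{N+1}\Lambda^p}{C}\,\rho(u,v)=\rho(u,v),$$

which is impossible. □

**Theorem 3.5.** *Let $E\subset\mathbb R^n$ be any set, $\rho$ a pseudometric on $E$ and $\omega$ a modulus, and suppose that Assumption 1 holds. With $p$ and $C$ as in (4), $E$ is the union of $p$ sets on each of which $\rho(x,y)\le C\omega(\|x-y\|)$.*

*Proof.* The case $N=1$ is trivial. For $N\ge2$, the assertion says that the graph on $E$ whose edges are the pairs with $\rho>Cd$ is $p$-colourable. By the de Bruijn–Erdős theorem [6], a graph is $p$-colourable if all its finite subgraphs are. So we may take $E$ finite. After a translation and a dilation, which only changes the modulus, $E\subset(0,1/p)^n$.

Run Algorithm 1 and suppose that some point $z^1$ lies in $E_p$. Start with $T=(z^1)$ and process the colours in the order $c=p,p-1,\dots,1$. If Lemma 3.3(a) holds, extend the tree. If not, leave it unchanged and *charge* $c$ to an edge given by Lemma 3.4. In both cases the resulting tree lies in $E_{c-1}$, so the process can continue.

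By Lemma 3.2, at most $N-1$ colours extend the tree, and the final tree has at most $N-1$ edges.

We claim that each edge $i$ is charged at most $n$ times. A colour $c$ charged to it is processed after $c_i$, so $c\le c_i-1$. By (7) and (4), the corresponding wall has size at least

$$\frac{r_i}{12\cdot5^N\Lambda^{c_i-1}}=p(p+1)\,\frac{4r_i}{\Lambda^{c_i}},$$

and lies within $d$-distance $2r_i/\Lambda^{c_i}$ of $z^i$. By Lemma 3.1, no two of these walls are parallel. There are $n$ coordinate directions, which proves the claim.

Counting the colours gives $p\le(N-1)+n(N-1)=p-1$, a contradiction. Hence the sets $S_c$ cover $E$. □

## 4 From matched pairs to selection mappings

### 4.1 The characterization

To apply Theorem 3.5 we express (2) through a metric. Metrics of this kind on spaces of jets appear in Shvartsman [23].

For $x,y\in D$, let $\tau_\omega(x,y)$ be the least $t\ge\|x-y\|$ for which the inequalities (2) hold. Thus $x$ and $y$ are $\omega$-matched exactly when $\tau_\omega(x,y)=\|x-y\|$. By concavity, for $a\ge1$,

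$$\tau_\omega(x,y)\le a\|x-y\|\quad\Longrightarrow\quad x,y\text{ are }a^2\omega\text{-matched}. \tag{8}$$

**Lemma 4.1.** *(a) The function $\omega\circ\tau_\omega$ is a metric on $D$.*

*(b) If $\|G(x)-G(y)\|\le\omega(\|x-y\|)$ on $S\subset D$, then $\tau_\omega(x,z)\le3\max\{\tau_\omega(x,y),\tau_\omega(y,z)\}$ for all $x,y,z\in S$.*

*Proof.* Put $t_1=\tau_\omega(x,y)$ and $t_2=\tau_\omega(y,z)$. The identity

$$R(x,z)=R(x,y)+R(y,z)+(G(y)-G(x))(z-y)$$

gives

$$\|R(x,z)\|\le t_1\omega(t_1)+t_2\omega(t_2)+t_2\omega(t_1). \tag{9}$$

The same bound, with $t_1$ and $t_2$ exchanged, holds for $R(z,x)$.

(a) Only the triangle inequality needs proof. Define $t$ by $\omega(t)=\omega(t_1)+\omega(t_2)$. Subadditivity gives $t\ge t_1+t_2\ge\|x-z\|$. Also $\|G(x)-G(z)\|\le\omega(t)$, and both remainders are at most $(t_1+t_2)\omega(t)$. Hence $\tau_\omega(x,z)\le t$.

(b) Put $t=3\max\{t_1,t_2\}\ge\|x-z\|$. The first inequality in (2) holds by hypothesis, and the second by (9). □

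**Theorem 4.2.** *Let $F:U\to\mathbb R^m$ be continuous and let $D$ be dense in $U$. Suppose that $(F,G)$ satisfies $\mathrm P(N,\omega)$ on $D$ for some $G:D\to\mathbb R^{m\times n}$. Put $p=(n+1)(N-1)+1$.*

*(a) If $\omega(t)=Kt^\alpha$, then $F$ is $(p,M\omega)$-piecewise smooth on $U$, where $M$ depends only on $n$, $N$ and $\alpha$.*

*(b) For every modulus $\omega$, $F$ is $(p^2,M\omega)$-piecewise smooth on $U$, where $M$ depends only on $n$ and $N$.*

*Proof.* It suffices to cover $D$ by the stated number of sets, on each of which all pairs are $M'\omega$-matched for a suitable $M'$. Proposition 2.3 then gives one mapping $F^j$ for each set. The continuous function $\min_j\|F-F^j\|$ vanishes on $D$, and hence on $U$.

(a) The metric $\rho=\omega\circ\tau_\omega$ satisfies Assumption 1 on $D$. Theorem 3.5 gives $p$ sets on which $\tau_\omega(x,y)\le C^{1/\alpha}\|x-y\|$. Now apply (8).

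(b) First apply Theorem 3.5 with $\rho(x,y)=\|G(x)-G(y)\|$. We obtain $p$ sets on which $G$ has the modulus $\tilde\omega:=C\omega$. Fix one of them, $S$.

By Lemma 4.1(b), the function $\delta:=\sqrt{\tau_{\tilde\omega}}$ satisfies $\delta(x,z)\le2\max\{\delta(x,y),\delta(y,z)\}$ on $S$. It is symmetric and vanishes only on the diagonal. For any such function, Frink's lemma [11] provides a metric $\rho$ with $\delta/4\le\rho\le\delta$.

An $\omega$-matched pair is also $\tilde\omega$-matched, so it satisfies $\rho(x,y)\le\sqrt{\|x-y\|}$. We can therefore apply Theorem 3.5 to $S$ with the modulus $\sqrt t$. It divides $S$ into $p$ sets on which $\tau_{\tilde\omega}(x,y)\le16C^2\|x-y\|$. Again (8) completes the proof. □

The matrices $G(x)$ need not be derivatives, and $F$ is not assumed to be Lipschitz or directionally differentiable. Combining the theorem with Lemmas 2.1 and 2.2 answers both questions of the introduction.

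**Corollary 4.3.** *Let $F:U\to\mathbb R^m$ be continuous and let $\omega$ be a modulus. The following statements are equivalent.*

1. *$F$ is $(p,M\omega)$-piecewise smooth on $U$ for some $p$ and $M$.*
2. *$D_F$ is dense in $U$, and $(F,F')$ satisfies $\mathrm B(N,M\omega)$ on $D_F$ for some $N$ and $M$.*
3. *$D_F$ is dense in $U$, and $(F,F')$ satisfies $\mathrm P(N,M\omega)$ on $D_F$ for some $N$ and $M$.*

*In particular, $F$ is piecewise smooth near $\bar x$ if and only if statement 3 holds on some neighbourhood of $\bar x$ for some modulus.*

### 4.2 The number of selection mappings

One might expect $N$ selections to be enough. A topological obstruction forces the factor $n$. Obstructions of this type were used by Smale [24] to bound the branching of algorithms.

We need two classical facts. The real projective space of dimension $k\ge1$ embeds smoothly in $\mathbb R^{2k}$ [26]. A cover of the sphere $\mathbb S^{k-1}$ by closed sets, none containing an antipodal pair, has at least $k+1$ nonempty members; this is the Lusternik–Schnirelmann theorem [16].

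**Theorem 4.4.** *Let $n\ge5$ and $N\ge2$. There are a convex function $f:\mathbb R^n\to\mathbb R$ and $K>0$ such that $(f,f')$ satisfies $\mathrm P(N,Kt)$ on $D_f$, while every representation of $f$ near $0$ as a selection of $C^1$ functions uses at least $\lfloor N/2\rfloor\lfloor(n-1)/2\rfloor$ functions.*

*Proof.* Put $k=\lfloor(n-3)/2\rfloor$ and $L=\lfloor N/2\rfloor$. We must force $L(k+1)$ selections.

a) *Construction.* Embed the projective space $\mathbb S^k/\{\pm1\}$ in the Euclidean sphere $\mathbb S^{n-3}\subset\mathbb R^{n-2}$, and let $e:\mathbb S^k\to\mathbb S^{n-3}$ be the resulting even map. Take a tubular neighbourhood $W\subset\mathbb S^{n-3}$ of its image, with smooth retraction $\pi$. Let $\chi\ge0$ be smooth, compactly supported in $W$, and equal to $1$ on the image of $e$. For $t\ge0$ and $w\in W$, define

$$\varphi(tw):=t^2\chi(w)|u_0|,\qquad\text{where }\pi(w)=e(u),\quad u=(u_0,\dots,u_k).$$

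Put $\varphi(tw)=0$ for $w\in\mathbb S^{n-3}\setminus W$.

Choose distinct Euclidean unit vectors $a_1,\dots,a_L\in\mathbb R^2$, let $\psi(z):=\max_i\langle a_i,z\rangle$, and set

$$f(x,z):=\varphi(x)+\psi(z),\qquad (x,z)\in\mathbb R^{n-2}\times\mathbb R^2.$$

b) *Property P.* Locally, $u$ can be chosen as a smooth function of $w$. By compactness and homogeneity, there are $\delta\in(0,1)$ and $M$ with the following properties. On each open ball with centre $x\ne0$ and radius $\delta\|x\|$, we have $\varphi=|s|$ for a smooth function $s$ whose second derivative is bounded by $M$. Moreover, $|\varphi(x)|\le M\|x\|^2$, and $\|\varphi'(x)\|\le M\|x\|$ on $D_\varphi$.

Take three points of $D_\varphi$, and let $x$ be one of largest norm. If another one, $y$, satisfies $\|y-x\|\ge\delta\|x\|$, the last two bounds show that $x$ and $y$ are matched for the modulus $3M\delta^{-2}t$. Otherwise all three points lie in the ball around $x$. By Lemma 2.1(b), at two of them the value and derivative of $\varphi$ are those of the same function, $s$ or $-s$. So $\varphi$ satisfies $\mathrm P(2,Kt)$ for some $K$.

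Among any $2L+1$ points of $D_f$, three have the same gradient $a_i$ of $\psi$, and $\psi(z)=\langle a_i,z\rangle$ at each of them. Two of these three have equal or matched $x$-components. Hence $f$ satisfies $\mathrm P(2L,Kt)$, and so $\mathrm P(N,Kt)$.

c) *Counting selections.* Let $\Sigma:=\{u\in\mathbb S^k\mid u_0=0\}$, a sphere of dimension $k-1$. Each $u\in\Sigma$ determines a smooth function $s_u$ near $e(u)$, given by $s_u(tw)=t^2\chi(w)v_0$, where $v$ is the point near $u$ with $e(v)=\pi(w)$. Put $g(u):=\nabla s_u(e(u))$.

The map $g$ is continuous and odd. It does not vanish, because $s_u(e(v))=v_0$ has nonzero differential at $v=u$. Hence $e(u)$ lies in the closure of the open set $\{s_u>0\}$, on which $\varphi=s_u$. It follows that

$$(t\,g(u),a_i)\in\partial_Bf(t\,e(u),0)\qquad\text{for all }t>0,\ u\in\Sigma,\ i=1,\dots,L.$$

Let $f_1,\dots,f_P$ be $C^1$ selections for $f$ near $0$. Fix a small $t>0$ and define the closed sets

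$$\Sigma_{ij}:=\{u\in\Sigma\mid\nabla f_j(t\,e(u),0)=(t\,g(u),a_i)\}.$$

By Lemma 2.1(b), for each $i$ the sets $\Sigma_{i1},\dots,\Sigma_{iP}$ cover $\Sigma$. None contains an antipodal pair, since $e$ is even while $g$ is odd and nonzero. So at least $k+1$ of them are nonempty.

Since $\nabla f_j$ is continuous at $0$, for small $t$ each $j$ has $\Sigma_{ij}\neq\emptyset$ for at most one $i$. Therefore $P\ge L(k+1)$.

d) *Convexity.* Add $M'\|x\|_2^2$ to $f$. This preserves property P, with a larger $K$, and does not change the number of selections needed. For large $M'$, the function $\varphi+M'\|\cdot\|_2^2$ is locally a maximum of two convex functions away from $0$. It is therefore convex on every segment that avoids $0$, and by continuity on all segments. □

For $n\ge5$ and $N\ge2$, the bounds in Theorems 4.2(a) and 4.4 differ by a factor of less than $10$.

## 5 Consequences and examples

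### 5.1 Semialgebraic mappings

For semialgebraic data the test can be made pointwise. Here the role of Theorem 3.5 is played by a theorem of Kurdyka and Parusiński [15]. It states that every semialgebraic subset of $\mathbb R^n$ is a finite union of semialgebraic sets $V_j$ in which any two points $x,y$ are joined, within $V_j$, by an arc of length at most $M_n\|x-y\|$.

**Theorem 5.1.** *Let $F$ be Lipschitz continuous and semialgebraic near $\bar x$.*

*(a) $F$ is piecewise smooth near $\bar x$ if and only if $\partial_BF(x)$ is finite for all $x$ near $\bar x$. In that case the selections can be chosen with $\alpha$-Hölder Jacobians, for some $\alpha\in(0,1]$.*

*(b) $F$ has finitely many selections with Lipschitz Jacobians near $\bar x$ if and only if there is $K$ such that, for all $z$ near $\bar x$,*

$$\limsup_{x\to z,\ x\in D_F\setminus\{z\}}\frac{\|F(z)-F(x)-F'(x)(z-x)\|}{\|z-x\|^2}\le K. \tag{10}$$

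*Proof.* Necessity in (a) is Lemma 2.1(b). For necessity in (b), note that if $x$ is close enough to $z$, the selection given by that lemma at $x$ also agrees with $F$ at $z$. Taylor's formula then gives (10).

For sufficiency, take a small ball around $\bar x$ and an open dense semialgebraic subset $V$ of it on which $F$ is $C^2$. Decompose $V$ into sets $V_j$ as above. It is enough to show that $F'$ is $\alpha$-Hölder on each $V_j$, with $\alpha=1$ in case (b). Indeed, integration along the arcs then shows that all pairs in $V_j$ are matched for an $\alpha$-Hölder modulus, and Proposition 2.3 applies.

(a) Let $x\in\operatorname{cl}V_j$, and choose arbitrarily small disjoint open neighbourhoods of the finitely many elements of $\partial_BF(x)$. Since $F'$ is bounded, $F'(y)$ lies in their union for all $y\in V$ near $x$. Two points of $V_j$ near $x$ are joined by an arc in $V_j$ that stays near $x$. As $F'$ is continuous on this arc, their Jacobians lie in the same neighbourhood.

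Thus $F'|_{V_j}$ extends continuously to the compact set $\operatorname{cl}V_j$. The extension is semialgebraic, since its graph is the closure of a semialgebraic set. By the Łojasiewicz inequality [3, Corollary 2.6.7], a continuous semialgebraic mapping on a compact set is Hölder continuous.

(b) At $z\in V$, condition (10) gives $\|F''(z)[v,v]\|\le2K\|v\|^2$ for all $v$. So $F''$ is bounded on $V$. Integration along the arcs shows that $F'$ is Lipschitz on each $V_j$. □

Condition (10) is the estimate of strong semismoothness [19], with a constant that does not depend on $z$.

**Example 5.1.** Let $g$ be a polynomial, let $Y$ be a nonempty compact semialgebraic set, and put $\varphi(x):=\min_{u\in Y}g(x,u)$. Suppose that the set $Y(x)$ of minimizers is finite for all $x$ near $\bar x$.

At $y\in D_\varphi$ we have $\nabla\varphi(y)=\nabla_xg(y,u)$ for every $u\in Y(y)$. Passing to limits gives $\partial_B\varphi(x)\subset\nabla_xg(x,Y(x))$. Hence $\varphi$ is piecewise smooth near $\bar x$, without any constraint qualification or second-order condition.

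An exponent $\alpha<1$ can be unavoidable. For $g(x,u)=u^4+x_1u^2+x_2u$ and $Y=[-1,1]$, the function $\varphi(0,x_2)$ is a negative multiple of $|x_2|^{4/3}$ near $0$.

### 5.2 Slow steps of the LP-Newton method

By Theorem 4.4, $N$ may be much smaller than the number of selections. The next observation shows that $N$ can be used directly in a convergence estimate.

Consider the iteration of [2] with one matrix per step. Given $\varrho,\eta,\theta>0$, set $x^{k+1}=x^k+d^k$, where $(d^k,\gamma_k)$ minimizes $\gamma$ subject to

$$\|F(x^k)+G(x^k)d\|\le\gamma\|F(x^k)\|^\eta,\qquad\|d\|\le\gamma\varrho\|F(x^k)\|^\theta,\qquad x^k+d\in\Omega. \tag{11}$$

**Proposition 5.2.** *Let $F$ be $L$-Lipschitz on $U$, let $(F,G)$ satisfy $\mathrm P(N,Kt^\alpha)$ on $D$, and suppose that $\|v\|/\kappa\le\|G(x)v\|\le L\|v\|$ for all $x\in D$ and all $v$. Let $\{x^k\}\subset D\cap\Omega$ be generated by (11), with $\eta-\theta=\alpha$ and $F(x^k)\ne0$. Suppose that, for a solution $\bar x\in U$ of (1) and some $\beta\in(0,1)$, the errors $e_k=\|x^k-\bar x\|$ satisfy $e_{k+1}\le\beta e_k$ for all $k$.*

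*If $s\ge0$ is an integer with $8\kappa L\beta^s\le1$, then*

$$e_{k+1}\le2\kappa\,(8K+L^\alpha/\varrho)\,e_k^{1+\alpha} \tag{12}$$

*for all but at most $N(s+1)$ indices $k$.*

*Proof.* Put $\varepsilon_k:=\|F(x^k)+G(x^k)(\bar x-x^k)\|$. Testing (11) with $d=\bar x-x^k$ gives

$$\|F(x^k)+G(x^k)d^k\|\le\max\{\varepsilon_k,\ L^\alpha e_k^{1+\alpha}/\varrho\}.$$

Hence $e_{k+1}\le\kappa(2\varepsilon_k+L^\alpha e_k^{1+\alpha}/\varrho)$.

Suppose that $x^k$ is matched with $x^l$ for some $l\ge k+s+1$. Since $\|x^l-x^k\|\le2e_k$,

$$\varepsilon_k\le\|R(x^k,x^l)\|+2Le_l\le4Ke_k^{1+\alpha}+2L\beta^se_{k+1},$$

and (12) follows.

If (12) failed for more than $N(s+1)$ indices, then $N+1$ of them would be congruent modulo $s+1$. Two of the corresponding iterates would be matched, and (12) would hold for the earlier one. □

This count does not depend on the distance from $\bar x$ to the pieces that are inactive there.

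### 5.3 Conditions that do not suffice

**Example 5.2.** Let $q_1,q_2,\dots$ enumerate the rationals in $(0,1)$. Put $\varepsilon_1=1/2$ and $\varepsilon_k=2^{-k}\min_{j<k}|q_k-q_j|$ for $k\ge2$, and define

$$f(x):=\sum_k\varepsilon_k|x-q_k|.$$

This function is convex, hence semismooth, and $\partial_Bf(x)$ has at most two elements. By Lemma 2.1(a), it is not piecewise smooth on any subinterval of $(0,1)$. So the semialgebraic hypothesis in Theorem 5.1(a) cannot be dropped.

Now take an open subinterval of length $r$, and let $q_j$ be the first rational that lies in it. On each side of $q_j$, the derivative $f'$ varies by at most $2r$. Thus two affine functions describe $f'$ within $2r$ and $f$ within $2r^2$ on the interval. It is therefore essential in property B that one family serves all radii.

**Example 5.3.** Let $I_k=[2^{-k},2^{-k}+8^{-k}]$ for $k\ge1$, and let $f(x)$ be the measure of $(-\infty,x]\cap\bigcup_kI_k$. Then $f(x)=O(|x|^3)$ at $0$.

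This function is not piecewise smooth near $0$. Otherwise one selection would agree with $f$, and have derivative $1$, at the midpoints of infinitely many $I_k$. It would then have value $0$ and derivative $1$ at $0$, contradicting the cubic bound.

On the other hand, each inequality in (3) can be satisfied separately on a dense set. The slopes $0$ and $1$ suffice for the first. For the second, fix $x$. At most one $I_k$ lies within $2^{-k-3}$ of $x$. The other intervals that meet the segment from $x$ to $y$ satisfy $2^{-k}<8|y-x|$, so their total length is at most $86|y-x|^2$. Three affine functions therefore approximate $f(y)$ within this error.

## 6 Conclusions and remarks

Piecewise smoothness is defined by the existence of auxiliary mappings, but it is equivalent to a condition on samples of bounded size. It is also equivalent to a Taylor formula for values and Jacobians with boundedly many affine models at each point. In the Hölder case and for $n\ge5$, the worst-case number of selections is of order $nN$.

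The constant $C$ in (4) is very large, and we have not tried to reduce it. For general moduli, we do not know whether $p^2$ in Theorem 4.2(b) can be replaced by a bound of order $nN$. Finally, Algorithm 1 needs the whole sample in advance. It would be useful to know whether the pieces can be assigned while a Newton-type method is generating the points.
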